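# Sublinear Summaries for Multivariate Wasserstein Distances: Polynomial Savings Exactly at $p=2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing two distributions through small, mergeable summaries of their sample streams is a basic task in streaming and federated statistics. On the line, this is possible for Wasserstein distances because the distributions themselves can be learned in sublinear space. In dimension $d\ge2$, learning to error $\varepsilon$ takes $\Omega(\varepsilon^{-d})$ bits, which is essentially the number of samples. We determine when the distance $\mathcal W_p$ can nevertheless be estimated from polynomially smaller summaries, for densities on $[0,1]^d$ that are bounded above and below and need not be smooth. This happens exactly when $p=2$. For $\mathcal W_2$, we give a one-pass, exactly mergeable summary of $O(n^{1-c})$ bits whose error is $\widetilde O(n^{-1/d})$. No estimator using all $n$ samples has a better exponent. For every other $p\in[1,\infty)$, the same error requires $n^{1-o(1)}$ bits, already in the plane.

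## 1 Introduction

Wasserstein distances are used to compare datasets, to detect distribution shift, and to measure disparity between subpopulations. The samples often arrive in streams at several sites. Each site should then keep a short summary that can be merged with those of the others (Agarwal et al., 2013).

**Summaries that Learn the Distribution.** Basu and Chanda (2025) study this problem on the line, for distributions with bi-Lipschitz CDFs. They estimate the Wasserstein distance to error $\varepsilon$ from $n\approx\varepsilon^{-2}$ samples in $\widetilde O(\varepsilon^{-1})$ space, and leave the multivariate case open. Their summary approximates the distribution itself. For $d\ge2$, every such summary needs $\Omega(\varepsilon^{-d})$ bits, whereas $\widetilde O(\varepsilon^{-d})$ samples suffice for $\mathcal W_2$.

Better sampling and gridding errors are known for the squared distance (Chizat et al., 2020; Jacobs and Phillips, 2026). Their benefit for $\mathcal W_2$ disappears when the two distributions are close (see also Kato and Wang, 2026). This raises the question:

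> *Can a multivariate Wasserstein distance be estimated at the statistical rate from summaries that are far too small to describe either distribution?*

**Sketches of Transport Distances.** Classical sketches approximate $\mathcal W_1$ within logarithmic or constant factors (Charikar, 2002; Indyk and Thaper, 2003; Andoni et al., 2009), which is too coarse here. Sketches with constant size and constant approximation do not exist for planar $\mathcal W_1$, or for $\mathcal W_2$ on $\mathbb R^3$ (Andoni et al., 2015, 2016). For additive error in $\mathcal W_1$, Mai et al. (2026) prove a communication lower bound of $\Omega(\varepsilon^{-2d/(d+4)})$, far below the size of a histogram. So we also ask:

> *For which $p$ is estimating $\mathcal W_p$ as expensive as learning the distributions?*

**Our contributions** answer both questions in every fixed dimension $d\ge2$.

1. *Sublinear Summaries for $\mathcal W_2$.* We estimate $\mathcal W_2$ to error $\varepsilon$ from $\widetilde O(\varepsilon^{-d})$ samples with $O(\varepsilon^{-d+c})$ additive counters (Theorem 9). Here $c>0$ depends on the dimension and the density bounds. Subsampling cannot achieve this, because $\varepsilon^{-d+o(1)}$ samples are necessary (Theorem 10). To our knowledge, this is the first polynomially sublinear summary at the statistical rate for nonsmooth multivariate densities.

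2. *Optimality of Histograms for Every Other Exponent.* For $p\ne2$, summaries need $\varepsilon^{-d+o(1)}$ bits (Theorem 11). This holds with unlimited samples, and for densities arbitrarily close to uniform.

3. *The Reason for the Dichotomy.* For the quadratic cost, optimal transport between rough densities is uniformly elliptic at scales above the displacement (Lemma 6). Its fine structure can therefore be averaged by sampling. For $p\ne2$, small oscillations in the densities act as conductors and insulators, from which hard Boolean functions can be built.

Our bounds concern stored and communicated bits. Updates and merges are fast, but we do not bound the resources of the final decoding step.

## 2 Preliminaries

We collect the facts about optimal transport that we use.

**Notations.** Measures are identified with their densities. For $\Lambda>1$, $\mathcal P_\Lambda$ is the set of probability densities with values in $[1/\Lambda,\Lambda]$, on $[0,1]^d$ or on $\mathbb T=\mathbb R^d/\mathbb Z^d$. An unmarked norm is an $L^2$ norm, and $\langle g\rangle_U$ is the average of $g$ over $U$. We write $g_r=g*\psi_r$, where $\psi_r$ is a standard radial mollifier of radius $r$. Constants $c,C$ depend only on $d,\Lambda,p$ unless indicated.

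### 2.1 Wasserstein Distances and Flows

The distance $\mathcal W_p(\mu,\nu)$ is the infimum of $(\mathbb E|X-Y|^p)^{1/p}$ over couplings of $\mu$ and $\nu$. For vector fields on the cube, write $J\sim F$ if $\int(J-F)\cdot\nabla\phi=0$ for all Lipschitz $\phi$. Put $[F]_p=\inf_{J\sim F}\|J\|_p$.

**Lemma 1 (Comparison with Flows).** Let $1\le p<\infty$, $F\in L^p$ and $\mu,\nu\in\mathcal P_\Lambda$. If $\int\phi\,(\nu-\mu)=\int F\cdot\nabla\phi$ for all Lipschitz $\phi$, then
$$\Lambda^{-1}[F]_p\le\mathcal W_p(\mu,\nu)\le\Lambda[F]_p .$$

This is standard (Ambrosio et al., 2008; Santambrogio, 2015; Peyre, 2018). For $p=1$ it is Kantorovich–Rubinstein duality. For $p>1$, the upper bound is the Benamou–Brenier formula along the linear interpolation. The lower bound holds because displacement interpolants have density at most $\Lambda$.

### 2.2 Optimal Maps on the Torus

Shrink the cube to $[0,1/2]^d$ and extend the densities evenly to $\mathbb T$. This preserves $\mathcal P_\Lambda$ and exactly halves $\mathcal W_2$, since couplings can be reflected and folded back. We may therefore work on $\mathbb T$ for the upper bound.

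**Lemma 2 (Cordero-Erausquin, 1999; McCann, 1997).** Let $\mu,\nu\in\mathcal P_\Lambda$ be extended periodically to $\mathbb R^d$.

(a) There is a periodic Lipschitz $f$ such that $\varphi=|x|^2/2+f$ is convex and $T=\nabla\varphi$ pushes $\mu$ to $\nu$. The *displacement* $u=\nabla f$ satisfies $\mathcal W_2^2(\mu,\nu)=\int_{\mathbb T}|u|^2\mu$.

(b) Let $f^\circ=\varphi^*-|y|^2/2$, where $\varphi^*$ is the convex conjugate. All probability measures $\mu',\nu'$ on $\mathbb T$ satisfy
$$\mathcal W_2^2(\mu',\nu')\ge-2\int f\,d\mu'-2\int f^\circ d\nu',$$
with equality at $(\mu,\nu)$.

(c) Define the *flux* $j$ by $\int\xi\cdot j=\int_0^1\!\int\xi(x+su(x))\cdot u(x)\,\mu(x)\,dx\,ds$. Then $\operatorname{div}j=\mu-\nu$ and $\|j\|\le\sqrt\Lambda\,\mathcal W_2(\mu,\nu)$.

## 3 Problem: Estimating Multivariate Distances from Summaries of Sample Streams

Two streams contain $n$ i.i.d. samples each, from $\mu$ and from $\nu$. A *summary scheme* uses a shared random seed to map each stream separately to a bit string. Its *size* is the length of these strings. A decoder sees the seed and both strings and outputs $\widehat W$. The scheme has *accuracy* $\varepsilon$ if
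$$\mathbb P\big[\,|\widehat W-\mathcal W_p(\mu,\nu)|\le\varepsilon\,\big]\ge2/3$$
for every admissible pair. Independent repetition and a median give any higher confidence.

Our summary is a sum of contributions from individual samples. Summaries from different sources thus merge by addition. Our lower bound applies to all schemes, mergeable or not.

**Structural Assumptions.** A CDF on an interval is bi-Lipschitz precisely when its density is bounded above and below. We use this condition in higher dimensions.

**Assumption 3 (Bounded Densities).** The dimension $d\ge2$ and the constant $\Lambda>1$ are fixed and known, and $\mu,\nu\in\mathcal P_\Lambda$.

## 4 Sublinear Estimation of Multivariate Wasserstein Distances

We first reduce $\mathcal W_2$ to linear statistics of the displacement. We then estimate these from a small random part of the domain, assemble the algorithm, and give the lower bounds.

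### 4.1 From Distance Estimation to Linear Statistics of the Displacement

Divide $\mathbb T$ into *coarse cells* of dyadic side $h$. Let $\bar\mu$ be the average of $\mu$ on each cell. Let $\mu^h$ be the law obtained by rounding each coordinate to the grid, independently and without bias.

We also need a field $V_\mu$ with
$$\operatorname{div}V_\mu=\mu-\bar\mu,\qquad\|V_\mu\|_\infty\le Ch,$$
whose restriction to a cell depends only on $\mu$ in that cell. To build it, let $\mu^{(i)}$ average $\mu$ over the first $i$ coordinates of the cell. The $i$-th component of $V_\mu$ is the integral of $\mu^{(i-1)}-\mu^{(i)}$ in the $i$-th coordinate, starting from the face of the cell.

**Lemma 4 (Coarse Summaries).** Let $\mu,\nu\in\mathcal P_\Lambda$.

(a) $|\mathcal W_2^2(\mu^h,\nu^h)-\mathcal W_2^2(\mu,\nu)|\le Ch^2$.

(b) Suppose $\mathcal W_2(\mu,\nu)\le\ell$ and $h\le\ell$. Let $u^t$ be the displacement from $\bar\mu+t(\mu-\bar\mu)$ to $\nu$. For every integer $m\ge1$,
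$$\Big|\mathcal W_2^2(\mu,\nu)-\mathcal W_2^2(\bar\mu,\nu)-\frac2m\sum_{i=0}^{m-1}\int u^{i/m}\cdot V_\mu\Big|\le\frac{C\ell h}{m}.$$

The proof is in Appendix A. Part (a) handles distant pairs. For close pairs, part (b) leaves us to estimate integrals of the form $\int u\cdot V$.

### 4.2 Estimating Linear Statistics from a Small Random Set

**Theorem 5 (Sparse Estimation).** There is $c_0\in(0,1]$ with the following property. Let $h\le\ell$, with $\ell$ sufficiently small, and put $\gamma=\ell^{c_0}$. There is a random union $\mathcal A$ of coarse cells, chosen independently of the data, with $\mathbb E|\mathcal A|\le\gamma$. There is also a randomised estimator that uses only $\bar\mu$, $\bar\nu$ and the restrictions of $\mu,\nu,V$ to $\mathcal A$. Whenever $\mu,\nu\in\mathcal P_\Lambda$, $\mathcal W_2(\mu,\nu)\le\ell$ and $\|V\|_\infty\le1$, it estimates $\int u\cdot V$ with expected absolute error at most $C\gamma\ell$.

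The difficulty is that $u$ depends on the densities everywhere, nonlinearly and at all scales. *We prove the theorem in three steps.*

**Step 1: Ellipticity above the Displacement Scale.** Let $Q$ be a cube of side $R\le1/4$, and let $0<\beta<1/4$. The *depth* of a point is its distance to the complement of $Q$. Fix a cutoff $0\le\chi_Q\le1$ that vanishes at depth at most $\beta R/2$ and equals $1$ at depth at least $\beta R$, with $|\nabla^i\chi_Q|\le C(\beta R)^{-i}$ for $i=1,2$. Call $(\mu,\nu)$ *$M$-tame on $Q$* if $\langle|u|^2\rangle_Q\le M^2$.

**Lemma 6 (Large-Scale Ellipticity).** There are constants $C_0,C_1\ge2$ such that the following holds. Suppose $r^{d+2}\ge C_0M^2R^d$ and $r\le\beta R/100$. Let two pairs $(\mu,\nu)$ and $(\mu',\nu')$ in $\mathcal P_\Lambda$ agree on $Q$ and be $M$-tame on $Q$. Then $\delta u=u'-u$ and $\delta j=j'-j$ satisfy
$$\int\chi_Q^2\Big(|\delta u_r|^2+|\delta j_r|^2+(|\delta u|_r)^2\Big)\le C_1\int\chi_Q^2\,\delta u_r\cdot\delta j_r+C\frac{r}{\beta^2R}M^2|Q| .$$

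The proof is in Appendix B. Goldman and Otto (2020) linearise optimal transport near constant densities. Here the densities may oscillate by constant factors at every scale, so the relation between $u_r$ and $j_r$ stays nonlinear. Lemma 6 says that it is nonetheless strongly monotone, up to a small error.

**Step 2: A Contractive Fixed-Point Equation.** Let $\mathbb H=L^2(\mathbb T;\mathbb R^d\times\mathbb R)$. On the vector component, let $S$ act as $+1$ on gradients and as $-1$ on divergence-free fields. Let it annihilate the scalar component. Partition $\mathbb T$ into *leaves*, which are cubes of dyadic side $R$, and translate the partition by a uniformly random point of the coarse grid.

**Lemma 7 (Fixed-Point Form).** There are constants $q<1$ and $\kappa,C_2>0$ such that the following holds for small $\gamma$, for $h\le\ell$, and for $\ell\gamma^{-C_2}\le R\le1/4$. To each $(\mu,\nu,V)$ as in Theorem 5 we can assign a map $\mathcal N:\mathbb H\to\mathbb H$ with three properties.

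(a) It acts separately on each leaf, as a $q$-Lipschitz map determined by $\bar\mu$, $\bar\nu$ and the data on that leaf.

(b) $\|\mathcal N(0)\|\le\ell\gamma^{-C_2}$.

(c) The solution of $y=\mathcal N(Sy)$ satisfies $\mathbb E\,\big|\kappa^{-1}\int y_{d+1}-\int u\cdot V\big|\le C\gamma\ell$.

The proof is in Appendix C. It turns monotonicity into contraction as in Minty (1962) and Eyre and Milton (1999). It discards the leaves with large displacement by the perturbation argument of Meyers (1963).

**Step 3: Solving the Equation from Few Leaves.** Let $R=D^{-k}$, where $D$ is a constant power of two. Group the leaves into a $D$-adic tree whose level-$i$ cubes have side $D^iR$. For a cube $Q$, decompose $L^2(Q;\mathbb R^d\times\mathbb R)$ orthogonally into four spaces:

- gradients of functions in $H_0^1(Q)$;
- vector fields orthogonal to $\nabla H^1(Q)$;
- scalar functions of mean zero;
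- the remaining space $\mathsf H(Q)$, which consists of pairs (gradient of a harmonic function, constant).

Let $S_Q$ act on these as $+1,-1,0,0$, and let $P_Q$ project onto $\mathsf H(Q)$. At the root we use periodic gradients and periodic divergence-free fields. Thus $S_{\mathbb T}=S$, and $P_{\mathbb T}y=(0,\int y_{d+1})$. Write $P_i$ and $S_i$ for the direct sums over level-$i$ cubes.

For $a\in\mathsf H(Q)$, the *response* of $Q$ is
$$F_Q(a)=P_Qy,\qquad\text{where } y=\mathcal N(a+S_Qy)\text{ on }Q .$$
Our target is $F_{\mathbb T}(0)$. Algorithm 1 makes one sampled correction per level. Hierarchies of responses were used for transport by Andoni et al. (2014), and sampling corrections is the idea of multilevel Monte Carlo (Giles, 2008).

> **Algorithm 1.** $\texttt{Probe}(Q,a,t)$, for $Q$ at level $m$
>
> 1. If $t\ge m$, read all leaves of $Q$ and return $F_Q(a)$.
> 2. Set $x\gets0$. For $s=0,\dots,t-1$, with $i=m-t+s$:
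>    - Select each level-$i$ cube $Q'\subset Q$ independently with probability $\pi_{Q'}$. This is $1$ if $Q'$ is within distance $\rho D^{i+1}R$ of its parent's boundary, and $\rho$ otherwise.
>    - For selected $Q'$, compute $E_{Q'}\gets\texttt{Probe}\big(Q',(a+S_Qx)1_{Q'},\,s+s_0\big)$ with fresh coins.
>    - Set $x\gets P_{i+1}\big(x+\sum_{Q'\text{ selected}}\pi_{Q'}^{-1}(E_{Q'}-x1_{Q'})\big)$.
> 3. Return $x$.

The set of leaves read depends only on the coins, so it can be fixed before the stream begins.

**Lemma 8 (Guarantee of $\texttt{Probe}$).** Put $\lambda=(1+q)/2$, $A=2/(1-q)$ and $|a|_Q^2=\|a\|^2+\|\mathcal N(0)1_Q\|^2$. For suitable $s_0,\rho,D$ depending only on $q$ and $d$, the root-mean-square error of $\texttt{Probe}(Q,a,t)$ is at most $A\lambda^t|a|_Q$. It reads an expected fraction at most $2^{2t-m}$ of $Q$.

Lemma 8 and Theorem 5 are proved in Appendix D.

### 4.3 Estimating the Quadratic Wasserstein Distance

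Put $c=c_0/5$. Choose dyadic numbers $h_0\asymp\varepsilon$ and $h\asymp\varepsilon^{1-c}$, and let $\ell=C_3h^2/\varepsilon$ for a large constant $C_3$. Cells of side $h_0$ are called *fine*. Let $\hat\mu,\hat\nu$ be the fine histogram densities of the reflected samples. Algorithm 2 stores only a small part of them.

> **Algorithm 2.** Sublinear Quadratic Wasserstein Approximator ($\texttt{SQWA}$)
>
> **Initialize.** Draw $\mathcal A$ from Theorem 5. Abort if $|\mathcal A|>100\gamma$.
>
> **Update.** Round the $2^d$ mirror images of a sample to the centres of their fine cells. For each image, increment the count of its coarse cell and add its rounding probabilities to the vertices of that cell. If it lies in $\mathcal A$, also increment the count of its fine cell.
>
> **Merge.** Add the counters.
>
> **Estimate.** Compute $\omega=\mathcal W_2(\hat\mu^h,\hat\nu^h)$. If $\omega\ge h^2/\varepsilon$, return $2\omega$. Otherwise start from the squared distance between the coarse histograms. Refine one marginal and then the other by Lemma 4(b), with $m=\lceil1/\gamma\rceil$, estimating each integral by Theorem 5. For the resulting value $Z$, return $2\sqrt{\max(Z,0)}$.

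**Theorem 9 (PAC Guarantee of $\texttt{SQWA}$).** Under Assumption 3, there is $c>0$ such that, for $\varepsilon\in(0,1/2)$ and $n\ge C\varepsilon^{-d}\log(1/\varepsilon)$, $\mathcal W_2$ has a one-pass mergeable summary scheme of accuracy $\varepsilon$ and size $O(\varepsilon^{-d+c}\log n)$.

The proof is in Appendix E.

*Remark (Space, Time, and Communication).* In terms of $n$, the error is $O((\log n/n)^{1/d})$, and each source stores and sends $\widetilde O(n^{1-c/d})$ bits. An update takes $O(1)$ arithmetic operations. Only $\mathcal A$ needs to be shared, at one bit per coarse cell. The decoder can redraw the other coins from their conditional law given $\mathcal A$.

### 4.4 Tightness of Sample and Space Complexity

The saving in Theorem 9 cannot come from using fewer samples or from compressing the distributions.

**Theorem 10 (Sampling and Learning Bounds).** Under Assumption 3, estimating $\mathcal W_2$ with accuracy $\varepsilon$ requires $\Omega_\eta(\varepsilon^{-d+\eta})$ samples, for every $\eta>0$. Reconstructing $\mu$ within $\varepsilon$ in any $\mathcal W_p$ requires $\Omega(\varepsilon^{-d})$ bits.

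No other exponent admits a polynomial saving.

**Theorem 11 (Lower Bound for $p\ne2$).** Under Assumption 3, let $p\in[1,\infty)\setminus\{2\}$ and $\eta>0$. Every summary scheme of accuracy $\varepsilon$ for $\mathcal W_p$ has size $\Omega_\eta(\varepsilon^{-d+\eta})$. This holds even if the encoder knows $\mu$ exactly and the decoder knows $\nu$ exactly.

Both proofs are in Appendix F. A histogram of $\mathrm{poly}(1/\varepsilon)$ samples uses $O(\varepsilon^{-d}\log(1/\varepsilon))$ bits, so the exponent in Theorem 11 is optimal.

| Task at error $\widetilde\Theta(n^{-1/d})$, $d\ge2$ | Bits per summary |
|---|---|
| Reconstruct the distribution | $n^{1+o(1)}$, tight |
| Estimate $\mathcal W_p$, $p\ne2$ | $n^{1+o(1)}$, tight |
| Estimate $\mathcal W_2$ | $\widetilde O(n^{1-c/d})$ |

## 5 Discussions and Future Works

For bounded multivariate densities, estimating a Wasserstein distance takes polynomially less space than learning exactly when the cost is quadratic. An auditor who compares two groups through summaries of a model's vector-valued scores thus faces different storage costs for $\mathcal W_1$ and $\mathcal W_2$.

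Three questions remain. Our exponent $c$ is small and depends on $\Lambda$, and its best value is unknown. Our decoder uses a nonconstructive Lipschitz extension, which an efficient version would have to replace by a local transport solver. Finally, Theorem 11 does not cover interactive protocols or algorithms that read the two streams alternately.

# Appendix

## A Guarantees of Coarse Summaries

**Proof of Lemma 4(a).** Round the two ends of an optimal coupling independently. The cost increases by at most $dh^2/2$.

For the other direction, let $I_h$ be multilinear interpolation on the grid, so that $\int f\,d\mu^h=\int(I_hf)\mu$. Convexity of $\varphi$ gives $g:=I_hf-f+dh^2/8\ge0$. Jensen's inequality on the cube of side $h$ centred at each vertex $v$ gives
$$\int I_hf=h^d\sum_vf(v)\le\int f+Ch^2 .$$
Hence $\int(I_hf-f)\mu\le\Lambda\int g\le Ch^2$. The same argument applies to $f^\circ$ and $\nu$. Lemma 2(b) completes the proof. ∎

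**Proof of Lemma 4(b).** Let $w(t)=\mathcal W_2^2(\bar\mu+t(\mu-\bar\mu),\nu)$ and $g(t)=2\int u^t\cdot V_\mu$. Lemma 2(b) and integration by parts give, for $t<t'$,
$$g(t)(t'-t)\le w(t')-w(t)\le g(t')(t'-t).$$
Thus $w(1)-w(0)$ is within $(g(1)-g(0))/m$ of the left Riemann sum of $g$. Each interpolated density has the same cell masses as $\mu$, so $\sqrt{w(t)}\le\ell+\sqrt d\,h$. Therefore $|g(t)|\le C\ell h$. ∎

## B Large-Scale Ellipticity

**Proof of Lemma 6.** Put $\mathcal E=rM^2|Q|/(\beta^2R)$. Let $Q^\circ$ be the set of points of depth at least $\beta R/8$.

**Step 1: Trajectories are short.** We start with the usual $L^\infty$ bound for monotone maps (cf. Goldman and Otto, 2020). Suppose $x\in Q^\circ$ and $|u(x)|>r$, and put $e=u(x)/|u(x)|$. For almost every $x'\in B(x+re/4,r/16)$, monotonicity of $T$ gives
$$u(x')\cdot(x'-x)\ge u(x)\cdot(x'-x)-|x'-x|^2\ge 23r^2/256 .$$
So $|u(x')|\ge r/4$ on this ball, which contradicts tameness when $C_0$ is large. Hence $f$ is $r$-Lipschitz on $Q^\circ$.

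Now suppose that $y=x+su(x)$ has depth at least $\beta R/4$, where $x\in\mathbb R^d$ and $s\in[0,1]$. The point $x$ minimises the convex function $|\cdot-y|^2/2+sf$. Along every ray from $y$, this function increases strictly between distances $r$ and $2r$, and hence beyond. So $|x-y|\le r$.

Both statements also hold for $u'$. All integrals below therefore involve only starting points in $Q^\circ$, where $\mu=\mu'$.

**Step 2: The duality gap controls both fields.** Define
$$G(x)=\varphi(x)+\varphi^*(T'x)-x\cdot T'x\ge0 .$$
For $e=\pm e_i$ and $\tau>0$, testing $\varphi^*$ at $x+\tau e$ and using convexity gives $G(x)\ge\tau e\cdot(T'x-T(x+\tau e))$. Since $T_i$ is monotone in the $i$-th coordinate,
$$|\delta u_i(x)|\le G(x)/\tau+2\tau+u_i(x+\tau e_i)-u_i(x-\tau e_i).$$

Let $x_0\in\operatorname{supp}\chi_Q$ and $U=U(x_0)=x_0+[-2r,2r]^d$. For $\tau\le r$, the last difference has average at most $\tau$ over $U$, by telescoping and $|u|\le r$. Take $\tau=\langle G\rangle_U^{1/2}$ if this is at most $r$, letting $\tau\downarrow0$ if it is zero. Otherwise use $|\delta u|\le2r$. In both cases $\langle|\delta u|\rangle_U\le C\langle G\rangle_U^{1/2}$.

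Only starting points in $U$ contribute to $j_r(x_0)$ and $j'_r(x_0)$. The map $v\mapsto\psi_r(x_0-x-sv)v$ is $Cr^{-d}$-Lipschitz on $|v|\le r$. Consequently $|j_r(x_0)|\le C\langle|u|\rangle_U$, and
$$\big(|\delta u_r|+|\delta j_r|+|\delta u|_r\big)(x_0)\le C\langle G\rangle_{U(x_0)}^{1/2}.\tag{1}$$

**Step 3: The gap is a boundary term.** Put $w=f-f'$, normalised to have mean zero on $Q^\circ$, and $w^\circ=\varphi^*-\varphi'^*$. On $Q^\circ$ we have $|w|\le CrR$ and, by Poincaré's inequality, $\|w\|\le CRM|Q|^{1/2}$. Fenchel's equality and inequality give
$$G=w+w^\circ(T'),\qquad -w-w^\circ(T)\ge0 .$$

Let $\zeta\ge0$ be supported at depth at least $\beta R/4$. Both $\int(\zeta w^\circ)(T)\mu$ and $\int(\zeta w^\circ)(T')\mu$ equal $\int\zeta w^\circ\nu$. Multiplying the two relations by $\zeta(T')$ and $\zeta(T)$ and adding yields
$$\int\zeta(T')G\mu\le\int w\,[\zeta(T')-\zeta(T)]\,\mu.\tag{2}$$

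First choose $\zeta=1$ at depth at least $\beta R/3$, with $|\nabla\zeta|\le C/(\beta R)$. By (2) and Cauchy–Schwarz, the integral of $G$ over the union of the cubes $U(x_0)$ is at most $CM^2|Q|/\beta$.

From now on, take $\zeta=\chi_Q^2$ and put $I=\int w\nabla\zeta\cdot\delta u\,\mu$. On that union, $|\langle\zeta\rangle_{U(x)}-\zeta(T'x)|\le Cr/(\beta R)$. Hence
$$\int\zeta(x_0)\langle G\rangle_{U(x_0)}dx_0\le\Lambda\int\zeta(T')G\mu+C\mathcal E\le\Lambda I+C\mathcal E.\tag{3}$$
The second inequality is the Taylor expansion of (2). Its remainder is at most $CrR(\beta R)^{-2}\int_Q(|u|^2+|u'|^2)\le C\mathcal E$.

**Step 4: Identifying the boundary term.** We have $\delta u_r=-\nabla w_r$, and $\operatorname{div}\delta j_r=0$ near $\operatorname{supp}\zeta$. With $\Xi=(w_r\nabla\zeta)_r$, integration by parts gives
$$\int\zeta\,\delta u_r\cdot\delta j_r=\int\Xi\cdot\delta j=\int_0^1\!\!\int\big[\Xi(x+su')\cdot u'-\Xi(x+su)\cdot u\big]\mu\,dx\,ds .$$
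Only $x$ within $2r$ of $\operatorname{supp}\zeta$ contribute. For such $x$ and $|y-x|\le r$,
$$|\Xi(y)-w(x)\nabla\zeta(x)|\le\frac{C}{\beta R}\langle|w-w(x)|\rangle_{B(x,3r)}+\frac{Cr}{(\beta R)^2}|w(x)| .$$
The right side has $L^2$ norm at most $CrM|Q|^{1/2}/(\beta^2R)$. By Cauchy–Schwarz,
$$\Big|\int\zeta\,\delta u_r\cdot\delta j_r-I\Big|\le C\mathcal E .$$
Together with (1) and (3), this proves the lemma. ∎

## C The Fixed-Point Equation

**Proof of Lemma 7.** We choose $M,\beta,r$ in Step 4.

**Step 1: A contraction on each leaf.** Fix the data on a leaf $Q$. Consider *all* pairs in $\mathcal P_\Lambda$ that agree with these data on $Q$ and are $M$-tame there. Each gives
$$Z=\chi_Q(u_r+j_r),\qquad Y=\chi_Q\big(u_r-j_r,\ \kappa(u\cdot V)_r\big).$$
Set $\kappa^2=1-q_0^2=1/C_1$. Expanding the squares and applying Lemma 6 to two such pairs gives $\|\delta Y\|^2\le q_0^2\|\delta Z\|^2+C\mathcal E$.

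Put $q=(1+q_0)/2$. Choose a maximal family whose values $Z$ are $C'\sqrt{\mathcal E}$-separated. If $C'$ is large, the map $Z\mapsto Y$ is $q$-Lipschitz on this family. Kirszbraun's theorem extends it to a $q$-Lipschitz map $N_Q$ between the two Hilbert spaces. By maximality, every tame pair satisfies
$$\|N_Q(Z)-Y\|\le C\sqrt{\mathcal E}.\tag{4}$$
Step 2 of Appendix B bounds $\|Z\|$ and $\|Y\|$ by $CM|Q|^{1/2}$. Hence $\|N_Q(0)\|\le CM|Q|^{1/2}$. If there is no tame pair, set $N_Q=0$.

**Step 2: The global equation.** Let $j^0$ be the gradient field with divergence $\bar\mu-\bar\nu$. It is the orthogonal projection of $j-V_\mu+V_\nu$ onto gradients, so $\|j^0\|\le C\ell$. Put $\sigma=(j^0+V_\mu-V_\nu)_r$. Then $\|\sigma\|\le C\ell$, and $j_r-\sigma$ is divergence-free. Ignoring the scalar component of $a$, define
$$\mathcal N(a)=\sum_Q\Big[(\chi_Q\sigma,0)+N_Q\big(\chi_Q(a+\sigma)\big)\Big].$$
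This satisfies (a). The true transport gives the field
$$y^*=\big(u_r-j_r+\sigma,\ \kappa(u\cdot V)_r\big).$$
It satisfies $Sy^*=(u_r+j_r-\sigma,0)$, $\|y^*\|\le C\ell$ and $\int y^*_{d+1}=\kappa\int u\cdot V$.

**Step 3: Contraction in a weaker norm.** For $1<\alpha\le2$, put
$$\|a\|_{\alpha,2}=\Big(\sum_Q|Q|\,\langle|a|^2\rangle_Q^{\alpha/2}\Big)^{1/\alpha},\qquad\text{so that }\|a\|_\alpha\le\|a\|_{\alpha,2}\le\|a\| .$$
We claim that $S$ is bounded in this norm, uniformly in $R$. The field $S(a1_{\mathbb T\setminus3Q})$ is harmonic in $3Q$. Its $L^2$ average on $Q$ is therefore bounded by a constant times its $L^\alpha$ average on $2Q$. Applying $\|S\|_{L^2\to L^2}=1$ to $a1_{3Q}$, we obtain
$$\langle|Sa|^2\rangle_Q^{1/2}\le C\langle|a|^2\rangle_{3Q}^{1/2}+C\langle|Sa|^\alpha\rangle_{2Q}^{1/\alpha}.$$
Sum the $\alpha$-th powers over $Q$. The claim follows from the Calderón–Zygmund bound $\|Sa\|_\alpha\le C_\alpha\|a\|_\alpha$.

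Riesz–Thorin interpolation between $\alpha=3/2$ and $\alpha=2$ now gives a constant $\alpha<2$ for which $q\|S\|_{\alpha,2}\le(1+q)/2$. Since $\mathcal N$ acts leaf by leaf, it is $q$-Lipschitz in this norm as well. The fixed point $y$ thus satisfies
$$\|y-y^*\|_1\le C\,\|y^*-\mathcal N(Sy^*)\|_{\alpha,2}.\tag{5}$$

**Step 4: Bounding the residual.** Choose
$$M=\ell\gamma^{-\alpha/(2-\alpha)},\qquad\beta=\gamma^2,\qquad r=R(\beta\gamma\ell/M)^2 .$$
For large $C_2$, the conditions of Lemma 6 hold, as do $h\le\beta R$ and property (b). The residual in (5) has three parts.

- On tame leaves, the error in (4) contributes at most $CM\sqrt{r/R}/\beta=C\gamma\ell$.
- The cutoffs contribute at most $\|(1-\sum_Q\chi_Q)y^*\|$. A fixed point has depth below $\beta R$ with probability $O(\beta)$. The expected contribution is therefore at most $C\sqrt\beta\,\ell=C\gamma\ell$.
- The other leaves have total volume $v\le\Lambda\ell^2/M^2$. On them, the residual has $L^2$ norm at most $C(\ell+M\sqrt v)\le C\ell$. By Hölder's inequality, it contributes at most $C\ell v^{1/\alpha-1/2}\le C\gamma\ell$.

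This proves (c). ∎

## D Estimation Guarantee of $\texttt{Probe}$

**Proof of Lemma 8.**

**Step 1: Properties of responses.** The solution of $y=\mathcal N(a+S_Qy)$ satisfies $\|y\|\le A|a|_Q$. For two inputs, orthogonality gives
$$\|P_Q\delta y\|^2+\|S_Q\delta y\|^2\le\|\delta y\|^2\le q^2\big(\|\delta a\|^2+\|S_Q\delta y\|^2\big).$$
Thus $F_Q$ is $q$-Lipschitz at every level.

Under extension by zero, the first three spaces of a subcube lie in those of $Q$. Inside $Q$, it follows that $P_{i+1}P_i=P_{i+1}$, that $S_Q$ commutes with $P_i$, and that $S_Q=S_i+S_QP_i$. Writing $F_i$ for the direct sum of the level-$i$ responses, we get
$$P_iy=F_i(a+S_QP_iy).\tag{6}$$

Let $Q'$ have $\pi_{Q'}=\rho$, and let $Q''$ be its parent. Elements of $\mathsf H(Q'')$ are harmonic, so the mean value inequality gives $\|H1_{Q'}\|^2\le C(\rho D)^{-d}\|H\|^2$ for $H\in\mathsf H(Q'')$. By duality, $\|P_{Q''}(g1_{Q'})\|^2\le C(\rho D)^{-d}\|g1_{Q'}\|^2$ for every $g$. If $I_{Q'}$ are the independent selection indicators, then
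$$\mathbb E\Big\|P_{i+1}\sum_{Q'}\Big(\frac{I_{Q'}}{\pi_{Q'}}-1\Big)g1_{Q'}\Big\|^2\le\theta^2\|g\|^2,\qquad\theta^2=C\rho^{-1}(\rho D)^{-d}.\tag{7}$$

**Step 2: Choosing the constants.** First take $s_0$ with $2(1+2A)\lambda^{s_0}\le(1-q)/4$. Then put $\rho=4^{-s_0}/(5d)$. Finally take $D\ge1/\rho$ so large that $\theta\le(1-q)/8$.

**Step 3: Bounding the error.** We use induction on $m$. There is no error if $t\ge m$. Otherwise, let all norms include the mean square over the coins, and put $e_s=\|x-P_iy\|$ at the start of iteration $s$. We show that $e_s\le A\lambda^s|a|_Q$. This holds for $s=0$.

Imagine that every subcall is run, whether selected or not. Write the combined outputs as $E=F_i(a+S_Qx)+\xi$. The induction hypothesis, applied conditionally on $x$, gives
$$\|\xi\|\le A\lambda^{s+s_0}(|a|_Q+\|x\|)\le A\lambda^{s+s_0}(1+2A)|a|_Q .$$
By (6), $\|E-P_iy\|\le qe_s+\|\xi\|$, and so $\|E-x\|\le2e_s+\|\xi\|$. The new $x$ equals $P_{i+1}E$ plus the random term in (7) with $g=E-x$, and this $g$ is independent of the indicators. Therefore
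$$e_{s+1}\le(q+2\theta)e_s+2\|\xi\|\le A\lambda^{s+1}|a|_Q .$$

**Step 4: Bounding the volume.** The average selection probability is at most $\rho+2d(\rho+1/D)\le5d\rho$. The claimed bound is trivial for $t\ge m$. Otherwise, by induction, the expected fraction read is at most
$$5d\rho\sum_{s<t}2^{2(s+s_0)-(m-t+s)}\le2^{2t-m}.\qquad∎$$

**Proof of Theorem 5.** Let $R=D^{-k}$ be the smallest such power that is at least $\ell\gamma^{-C_2}$. Let $t$ be the least integer with $\lambda^t\le\gamma^{C_2+1}$. Run $\texttt{Probe}(\mathbb T,0,t)$ and divide its scalar output by $\kappa$. By Lemmas 7 and 8, the expected error is at most $C\gamma\ell$. The union $\mathcal A$ of the leaves read satisfies
$$\mathbb E|\mathcal A|\le4^tR^{1/\log_2D}\le C\gamma^{-C}\ell^{1/\log_2D}.$$
The constants do not depend on $c_0$. For small $c_0$ and $\ell$, the right side is at most $\gamma$, and $R\le1/4$. ∎

## E Estimation Guarantee of $\texttt{SQWA}$

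**Proof of Theorem 9.** We may assume that $\varepsilon$ is small, since otherwise a full histogram suffices.

**Step 1: Sampling error.** Work on the cube, before reflection. By Chernoff's bound, $\hat\mu,\hat\nu\in\mathcal P_{2\Lambda}$ with probability at least $0.99$. Clearly $\mathcal W_2(\mu,\mathbb E\hat\mu)\le C\varepsilon$.

Expand $g=\hat\mu-\mathbb E\hat\mu$ in the orthonormal cosine basis. Its coefficients satisfy $\mathbb Eg_k^2\le C/n$ and $\sum_k\mathbb Eg_k^2\le C\varepsilon^{-d}/n$. Splitting the sum at $|k|=1/\varepsilon$ gives
$$\mathbb E\sum_{k\ne0}g_k^2/|k|^2\le C\varepsilon^{2-d}\log(1/\varepsilon)/n\le C\varepsilon^2 .$$
Apply Lemma 1 with $F=\nabla(-\Delta)^{-1}g$, under Neumann conditions, and then Markov's inequality. With probability at least $0.95$, both histograms lie in $\mathcal P_{2\Lambda}$ and are within $C\varepsilon$ of the true densities. Condition on this event, and use the preceding results with $2\Lambda$.

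**Step 2: Summary error.** The counters determine $\hat\mu^h$ and $\hat\nu^h$, because the rounding probabilities are multilinear on each fine cell. If $\omega\ge h^2/\varepsilon$, Lemma 4(a) gives $|\omega-\mathcal W_2(\hat\mu,\hat\nu)|\le Ch^2/\omega\le C\varepsilon$.

Otherwise, every pair used in the two refinements is at distance at most $\omega+Ch\le\ell$. Its coarse histograms and its data on $\mathcal A$ are known. Apply Theorem 5 to $V_{\hat\mu}/(Ch)$ and $V_{\hat\nu}/(Ch)$. Together with Lemma 4(b), this gives
$$\mathbb E|Z-\mathcal W_2^2(\hat\mu,\hat\nu)|\le C\gamma\ell h\le C\varepsilon^{\,c_0(1-2c)+2-3c}\le C\varepsilon^2 .$$
So the square root has error at most $C\varepsilon$ with probability $0.99$. The algorithm aborts with probability at most $0.01$.

**Step 3: Size.** There are $O(h^{-d}+\gamma\varepsilon^{-d})=O(\varepsilon^{-d+c})$ counters. Each is an integer multiple of $(h_0/2h)^d$ and is at most $2^dn$, so it takes $O(\log n)$ bits. Rescaling $\varepsilon$ by a constant completes the proof. ∎

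## F Lower Bounds

### F.1 Proof of Theorem 10

We use moment matching (Lepski et al., 1999). Niles-Weed and Rigollet (2022) prove a related bound without density restrictions.

Divide the cube into $N=L^d$ cells and inscribe a ball in each. Parametrise its radius by the enclosed volume $s$, normalised to $[0,2]$. In ball $i$, let $\nu_\theta$ have density $1+\theta_i$ for $s<1$ and $1-\theta_i$ for $s>1$, where $\theta_i\in[0,1-1/\Lambda]$. Let it have density $1$ elsewhere, and let $\mu$ be uniform.

The monotone radial rearrangement, extended by the identity, is the gradient of a convex function and hence optimal. Thus $\mathcal W_2^2(\mu,\nu_\theta)=c_dL^{-2}N^{-1}\sum_ig(\theta_i)$, where
$$g(\theta)=\int_0^2\big(H^{1/d}-s^{1/d}\big)^2\,dH,\qquad H(s)=s+\theta\min(s,2-s).$$
Integration by parts shows that $g$ is an affine function plus $\frac2{d+1}\int_0^2s^{1/d-1}H^{1+1/d}ds$. Since $1+1/d$ is not an integer, no derivative of this integral in $\theta$ vanishes. So $g$ is not a polynomial.

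For every $k$, there are therefore two laws for $\theta_i$ with the same first $k$ moments and different means of $g$. Draw the $\theta_i$ independently from one of them. For large $L$, the two cases give distances that differ by at least $c_k/L$ with high probability. The cell counts have the same law in both cases. Given counts that are all at most $k$, so do the samples. Some count exceeds $k$ with probability at most $n^{k+1}/N^k$. Taking $L\asymp_k1/\varepsilon$ gives $n=\Omega_k(\varepsilon^{-dk/(k+1)})$.

For reconstruction, take $\theta\in\{0,1-1/\Lambda\}^N$. Testing against signed cones on the balls shows that $\mathcal W_1(\nu_\theta,\nu_{\theta'})$ is at least $c/L$ times the relative Hamming distance. A binary code of constant rate and constant relative distance gives the bound $\Omega(\varepsilon^{-d})$. ∎

### F.2 Proof of Theorem 11

We reduce from one-way communication between Alice and Bob. Notation in this subsection is independent of the upper bound.

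A *pixel set* of resolution $L$ is a union of closed grid cubes of side $1/L$ in $[0,1]^d$. Put $\Psi(s)=\min(1,\max(0,3s-1))$. For $\Gamma\ge1$, call a pixel set $\mathcal C$

- *$\Gamma$-conducting* if some $J\sim e_1$ vanishes outside $\mathcal C$ and has $|J|\le\Gamma$;
- *$\Gamma$-blocking* if some $\Gamma$-Lipschitz $\phi$ equals $\Psi(x_1)$ on the boundary of the cube and has $\nabla\phi=0$ almost everywhere on $\mathcal C$.

An *$(L,\Gamma)$-layout* of a partial Boolean function assigns each pixel to a player. Each player selects some of their pixels, using only their own input. The selected set must be $\Gamma$-conducting when the value is $1$, and $\Gamma$-blocking when it is $0$.

**Lemma 12 (From Layouts to Distances).** Let $p\ne2$. There are constants $c,C_4$ such that a scheme of size $s$ and accuracy $c\,\Gamma^{-C_4}/L$ gives a one-way protocol with $s+O(\log L)$ bits for any function with an $(L,\Gamma)$-layout.

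*Proof.* Let $\Omega$ consist of the selected pixels if $p<2$, and of the unselected pixels if $p>2$. On each pixel of $\Omega$, let $f$ be the distance to the boundary of that pixel. Put $f=0$ elsewhere. Define
$$F=e_1+A\nabla f,\qquad A^{|p-2|}=2\Gamma^{p+2}.$$
Every $J\sim e_1$ has $\int\nabla f\cdot J=\int\partial_1f=0$. Therefore
$$X:=[F]_p^p-A^p|\Omega|=\inf_{J\sim e_1}\Big(\int_{\Omega^c}|J|^p+\int_\Omega\mathcal D(J)\Big),$$
where $\mathcal D(J)=|A\nabla f+J|^p-A^p-pA^{p-1}\nabla f\cdot J\ge0$.

For $p<2$, concavity of $z\mapsto z^{p/2}$ gives $\mathcal D(J)\le A^{p-2}|J|^2$. For $p>2$, convexity gives the reverse inequality. If $\mathcal C$ is blocking, every $J\sim e_1$ satisfies $1=\int J\cdot\nabla\phi\le\Gamma\int_{\mathcal C^c}|J|$. With Jensen's inequality, we obtain:

| | Conducting | Blocking |
|---|---|---|
| $p<2$ | $X\le\Gamma^{-p}/2$ | $X\ge\Gamma^{-p}$ |
| $p>2$ | $X\le\Gamma^p$ | $X\ge2\Gamma^p$ |

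Alice sends her pixel count, so Bob knows $|\Omega|$. Since $[F]_p\le2A$, he only needs $[F]_p$ within $\xi=c\,\Gamma^{-p}A^{1-p}$.

Split $F=F^{\rm A}+F^{\rm B}$ according to pixel ownership. Set each part to zero within $2\theta/L$ of the cube's boundary, and mollify it at radius $\theta/L$. The resulting sum $\tilde F$ differs from the piecewise constant field $F$ on a set of volume $O(\theta)$. Hence $\|\tilde F-F\|_p\le CA\theta^{1/p}$. The players form
$$\mu=1+\tau\operatorname{div}\tilde F^{\rm A},\qquad\nu=1-\tau\operatorname{div}\tilde F^{\rm B}.$$
These integrate to $1$, are uniformly within $C\tau AL/\theta$ of $1$, and satisfy $\int\phi(\nu-\mu)=\tau\int\tilde F\cdot\nabla\phi$.

Take $\theta=(c'\xi/A)^p$ and $\tau=c'\xi\theta/(A^2L)$ with $c'$ small. Then $\mu,\nu\in\mathcal P_\Lambda$. Lemma 1, applied with the density bound $1+O(c'\xi/A)$, gives $|\mathcal W_p(\mu,\nu)/\tau-[F]_p|\le\xi/2$. So accuracy $\tau\xi/2\ge c\,\Gamma^{-C_4}/L$ suffices. ∎

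Next we compose layouts. Fix disjoint closed cubes, called *slots*, in the interior of the middle third $\{1/3\le x_1\le2/3\}$. They have rational corners and side $1/\sigma$, where $\sigma$ is an integer.

**Lemma 13 (Wiring).** There are $L_0,\Gamma_0$, depending only on the slots, such that every two-terminal series-parallel network whose edges are the slots has a *wiring*. This is a pixel set of resolution $L_0$, outside the interiors of the slots, with the following property. Fill each slot with a scaled $\Gamma$-conducting set (*on*) or $\Gamma$-blocking set (*off*). For any $\kappa>0$, the union with the wiring is

- $\max(\Gamma_0,\kappa\Gamma)$-conducting, if the on edges carry a unit flow with at most $\kappa\sigma^{1-d}$ per edge;
- $\max(\Gamma_0,\kappa\Gamma)$-blocking, if some vertex potential with values in $[0,1]$ is $0$ at the source, is $1$ at the sink, is constant across on edges, and changes by at most $\kappa/\sigma$ across off edges.

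*Proof.* Attach short pads to the left and right faces of each slot. Draw the network without crossings, with the two outer thirds as terminals. Draw its edges as small boxes and its vertices as disjoint systems of arcs joining the ends of these boxes. Shrink the boxes, drag them one at a time to their slots, and expand them onto the padded slots. Since $d\ge2$, these moves are realised by homeomorphisms of the middle third that fix its boundary. The arcs therefore remain disjoint.

For a vertex $v$, let $N_v$ consist of its pads, its outer third if it is a terminal, and all pixels meeting its arcs. At a fine resolution, the sets $N_v$ are disjoint and face-connected. They meet the slots exactly in the appropriate end faces. Their union is the wiring. There are finitely many networks, so one resolution $L_0$ serves for all.

Given a flow, cancel its cycles and put a scaled conducting field in each on slot. Its magnitude is at most $\kappa\Gamma$. The prescribed fluxes into each $N_v$ balance. Route them along a spanning tree of its pixels, and interpolate linearly between opposite faces of each pixel. This part of the field is bounded independently of $\Gamma$.

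Given a potential, prescribe its value on each $N_v$. Prescribe $\Psi(x_1)$ on the cube's boundary, and the matching affine rescaling of $\Psi$ on each slot's boundary. This function is continuous and piecewise affine on a fixed polyhedron. It thus has a Lipschitz extension with constant independent of $\Gamma$. Inside each slot, replace the extension by a scaled blocking function, or by a constant if the potential does not change. The Lipschitz constant there is at most $\kappa\Gamma$. ∎

The wiring enters these bounds only through a maximum. Its cost therefore does not accumulate under recursion.

**The hard function.** We iterate the hidden hypermatching problem of Verbin and Yu (2011). Fix $t\ge2$ and $b$, and put $B=tb^d$. Take a complete $B$-ary tree of depth $k$, with $N=B^k$ leaves. Let $a=2\lceil\log_2N\rceil+30$.

At leaf $i$, Alice holds $X_i\in\mathbb F_2^a$, while Bob holds $Y_i\in\mathbb F_2^a$ and a bit $w_i$. The leaf has value $z_i=X_i\cdot Y_i+w_i$. At each internal node, Bob holds a partition of the children into $b^d$ groups of size $t$. All these groups are promised to have the same parity, which is the value of the node. Bob must output the value of the root.

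**Lemma 14 (A Compact Layout).** For fixed $t,b$, this function has a layout with $L\le k^{O(1)}(mb)^k$ and $\Gamma\le k^{O(1)}m^{dk}$, where $m$ depends only on $t$ and $d$.

*Proof.* We build layouts for each node's value and for its negation. A literal is represented by the full cube or the empty set. By Lemma 13, an AND or OR of two layouts increases the parameters by constant factors. A leaf value has a formula of depth $O(\log a)$, so it has a layout with parameters $k^{O(1)}$.

At an internal node, write the required parity of each group in disjunctive normal form. This gives $2^{t-1}$ parallel paths of $t$ edges. Arrange the $b^d$ group networks in $b^{d-1}$ parallel chains of length $b$. Whatever the partition, each child appears $2^{t-2}$ times positively and $2^{t-2}$ times negatively. The contents of the slots can therefore be assigned in advance, and only Bob's wiring depends on the partition.

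The $t2^{t-1}b^d$ slots fit with $\sigma=mb$ for some $m=m(t,d)$. If all groups conduct, send flow $b^{1-d}$ along each chain. If all groups block, let the potential change by $1/b$ at the first off edge of every path. Lemma 13 applies with $\kappa=m^{d-1}$. We may start with $\Gamma\ge\Gamma_0$ and with $L$ a multiple of $L_0$. Each level then multiplies $L$ by $mb$ and $\Gamma$ by $m^{d-1}$. ∎

**Lemma 15 (Communication Bound).** Every one-way protocol for this function with success probability $2/3$ sends at least $B^{(1-1/t)k}/4-7$ bits.

*Proof.* Choose $X$, $Y$, the partitions and the root value uniformly and independently. Draw the other values from the top down, uniformly subject to the promise. This determines $w$. By averaging, we may take Alice's message to be a deterministic function of $X$, of length $s$.

*Reduction to a few leaves.* We use the partition method of Göös et al. (2017). Within a message class, let $\mathcal X$ be the set of inputs not yet removed. Choose a maximal set $I$ of leaves, possibly empty, such that some value of $X_I$ has probability at least $2^{-a|I|/2}$ in $\mathcal X$. Remove the inputs with this value as one part, and repeat.

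At each removal, $|\mathcal X|\le2^{aN-a|I|/2}$. Summing over the $2^s$ message classes, the parts with $|I|>s+7$ have total probability at most $2^{-7}$.

Reveal the part to Bob. By maximality, for nonempty $J$ disjoint from $I$, each value of $X_J$ has conditional probability at most $2^{-a|J|/2}$. Consider the law of $(X_i\cdot Y_i)_{i\notin I}$ given $Y$. By Parseval's identity, its expected $\chi^2$-divergence from uniform is
$$\sum_{\emptyset\ne J\subseteq I^c}\mathbb P[X_J=X'_J]\le(1+2^{-a/2})^N-1\le2^{-14},$$
where $X'$ is an independent copy of $X$ within the part. Up to total variation $2^{-8}$, the bits $w_i$ with $i\notin I$ are thus independent noise. Bob is left with the partitions and $z_I$, and $I$ is independent of the partitions and of all node values.

*A few leaves do not reveal the root.* Call the leaves in $I$ *exposed*. Call an internal node exposed if all children in one of its groups are exposed. If a node is not exposed, the law of the observed leaves below it does not depend on its value. This follows by induction, since each group has an unexposed child and the other $t-1$ values in that group are uniform.

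A node with $v$ exposed children is exposed with probability at most
$$\min\{1,B(v/B)^t\}\le B^{1/t-1}v .$$
Hence the root is exposed with probability at most $|I|B^{-(1-1/t)k}$. Bob's success probability is at most
$$\tfrac12+2^{-7}+2^{-8}+\tfrac12(s+7)B^{-(1-1/t)k},$$
which proves the lemma. ∎

**Completing the proof of Theorem 11.** Let $s(\varepsilon)$ be the least size of a scheme of accuracy $\varepsilon$. Choose the largest $k$ for which the bounds of Lemma 14 guarantee $\varepsilon\le c\,\Gamma^{-C_4}/L$. Lemmas 12 and 15 give
$$\liminf_{\varepsilon\to0}\frac{\log s(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{(1-1/t)\,d\log b}{\log b+(1+dC_4)\log m}.$$
Neither $m$ nor $C_4$ depends on $b$. Letting $b\to\infty$ and then $t\to\infty$ shows that the left side is at least $d$. ∎
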